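# Learning Within a Large Instance Without Partition Discrepancy: Affine Maximizers and the Price of Limited Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a truthful combinatorial auction for limited supply can learn, from the bids of one instance, to earn as much as the best auction in a given class. Our benchmark is the largest expected revenue that a single auction of the class obtains from a random participatory group of bidders. Earlier guarantees subtract an instance-dependent *partition discrepancy*.

For affine maximizers in large markets, we show that no such term is needed. For arbitrary valuations, a prior-free, universally truthful mechanism attains the benchmark in expectation, up to an $\varepsilon$ fraction of the optimal welfare. For a class of $\lambda$-auctions of metric entropy $d$, with the participation rate drawn from a window of relative width $\delta$, it suffices that the welfare be $O(d/(\delta\varepsilon^3))$ times the largest value of any bidder. For constant $\varepsilon$ and rates in $[1-\delta,1]$, this is optimal up to a logarithmic factor. For a fixed rate below one, or bounded unequal bidder weights, $1/\delta$ is replaced by a term of order $\sqrt n$, where $n$ is the number of bidders.

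For general classes the answer is negative. Fix a participation rate below one, and consider large markets whose benchmark is a constant fraction of the welfare. Against a worst-case class of $K$ truthful auctions, the fraction of the benchmark that a truthful mechanism can guarantee is $\Theta(1/\log K)$. Removing this loss takes $\Theta(\log K)$ copies of each item. We make no claims about running time.

## 1 Introduction

The seller in a limited-supply combinatorial auction divides $m$ items among $n$ bidders who have private values for bundles. If she has no prior, she can try to learn a good auction from the bids themselves. With unlimited supply, random sampling does this with little loss in large markets [Goldberg *et al.*, 2001; Balcan *et al.*, 2005]. Each bidder faces an offer learned from other bidders, and it does no harm if different bidders face different offers.

Balcan, Prasad, and Sandholm [2021] carried this approach to limited supply under the name *learning within an instance* (LWI). They draw a random participatory group, learn an auction from the remaining bidders, and run it on the group. Their guarantee subtracts a *partition discrepancy*: the largest gap, over the auction class, between revenue on the participatory group and expected revenue on a learning group. This term can absorb almost the entire guarantee, even in a large market (see Section 2.2).

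The difficulty is that revenue under limited supply is unstable. Suppose $k$ identical items are sold to $k+1$ unit-demand bidders of value $1$. The Vickrey-Clarke-Groves (VCG) auction earns $k$, and it earns $0$ if one bidder leaves. A bidder who is negligible for welfare can thus control all of the revenue.

We show that this instability is an obstacle for general auction classes but not for the parameterized generalizations of VCG. The revenue of an affine maximizer is a difference of two derivatives of its objective, one in the scale of the values and one in the participation rate. Averaging removes the derivatives, and the objective itself barely depends on any small bidder.

### 1.1 Setup and the Main Mechanism

Bidder $i$ has a valuation $v_i:2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. We write $S$ for the set of $n\ge2$ bidders with their valuations. A subset $T\subseteq S$ stands for the profile in which all bidders outside $T$ have the zero valuation. Anything assigned to those bidders stays with the seller. Let $W(T)$ be the optimal welfare of $T$ and $\mathsf{Rev}_M(T)$ the revenue of auction $M$ on $T$. We abbreviate
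$$W=W(S),\qquad h=\max_{i,b}v_i(b).$$
We assume $h>0$. The ratio $W/h$ is our measure of market size.

A deterministic auction is *truthful* if it is dominant-strategy incentive compatible and individually rational and has nonnegative payments. Our mechanisms are *universally truthful*, that is, distributions over such auctions. Our lower bounds apply to all mechanisms that are *truthful in expectation*, meaning that the three properties hold in expectation over the mechanism's coins.

Let $p\in(0,1]$ and $\delta\in[0,1]$. The *turnout law* $\pi$ draws $q$ uniformly from $[(1-\delta)p,\,p]$ and then puts each bidder in $T$ independently with probability $q$. The benchmark for a class $\mathcal M$ is
$$\mathrm{OPT}=\sup_{M\in\mathcal M}\ \mathbf E_{T\sim\pi}[\mathsf{Rev}_M(T)].$$
It is the revenue of a seller who knows $S$ and chooses an auction before $T$ is drawn. With $\delta=0$, $T$ is the participatory group of LWI. With $p=1$ and small $\delta$, it is nearly the whole market.

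An *affine maximizer* $M=(\mu,\lambda)$ [Roberts, 1979] has bidder weights $\mu_i\in[1,H]$ and a boost $\lambda(\alpha)$ for each allocation $\alpha$, normalized so that $\max_\alpha\lambda(\alpha)=0$. Define
$$\Psi_M(t,T)=\max_\alpha\Big(\sum_{i\in T}(\mu_i+t)v_i(\alpha)+\lambda(\alpha)\Big).$$
On $T$, the auction picks a maximizer $\alpha^*$ for $t=0$, by any tie-breaking rule, and charges bidder $i$
$$v_i(\alpha^*)-\frac{\Psi_M(0,T)-\Psi_M(0,T-i)}{\mu_i}.\tag{1}$$
It is truthful. It is a *$\lambda$-auction* [Jehiel *et al.*, 2007] if all weights are $1$. We write $M_t$ for the affine maximizer with weights $\mu_i+t$ and boosts $\lambda$.

We treat two cases, each with a parameter $\kappa\ge1$.

- **Case I.** $\mathcal M$ consists of $\lambda$-auctions (so $H=1$), $\delta>0$, and $\kappa=2/\delta$.
- **Case II.** $\mathcal M$ consists of affine maximizers, $p<1$, and $\kappa=\sqrt{n/(1-p)}$.

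Two affine maximizers are *$(\eta,w)$-close* if their weights differ by at most $\eta$ for every bidder and their truncated boosts $\max\{\lambda(\alpha),-w\}$ differ by at most $\eta w$ for every allocation. Let $N_{\mathcal M}(\eta)$ be the least $N$ with the following property: for every $w>0$ there are $M^{w,1},\dots,M^{w,N}\in\mathcal M$ such that each member of $\mathcal M$ is $(\eta,w)$-close to one of them. We call $\ln(eN_{\mathcal M}(\eta))$ the *metric entropy*.

Given $\varepsilon\in(0,1)$, set
$$\gamma=\frac{\varepsilon}{5\kappa},\qquad \eta=\frac{\varepsilon^2}{700\kappa H},\qquad N=N_{\mathcal M}(\eta),\qquad J=\lceil 10/\varepsilon\rceil .$$
For a real function $F$ of the participatory group, let
$$D_\mu F=\mathbf E_{T\sim\pi}\Big[\sum_{i\in T}\frac{F(T)-F(T-i)}{\mu_i}\Big].$$
With $t$ uniform on $[0,\gamma]$, the *score* of $M=(\mu,\lambda)$ is
$$\mathsf{sc}_M(S)=\frac{\mathbf E_{T\sim\pi}[\Psi_M(\gamma,T)-\Psi_M(0,T)]}{\gamma}-\mathbf E_t\big[D_\mu\Psi_M(t,\cdot)\big].$$
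The same formula defines the score on any $n$-bidder profile.

**Cross-checked learning within an instance (CLWI).** Parameters: $\mathcal M,\pi,\varepsilon$.

1. Draw $u$ uniformly from $\{0,1/J,\dots,(J-1)/J\}$, and draw independent mean-one exponentials $Z_1,\dots,Z_N$.
2. For a profile $S'$ with $W(S')>0$, define $\mathsf{Sel}(S')=(w,k)$ as follows. The scale $w$ is the least number in $2^{u+\mathbb Z}$ that is at least $2HW(S')$. The index $k$ is the least maximizer of $\mathsf{sc}_{M^{w,k}}(S')+\beta Z_k$, where $\beta=\varepsilon w/(20H\ln(eN))$.
3. *Confirm* bidder $i$ if $\mathsf{Sel}(S-i-j)$ is defined and takes the same value for all $j\ne i$. If nobody is confirmed, sell nothing.
4. Let $(w,k)$ be that value. Draw $T\sim\pi$ and $t$ uniformly from $[0,\gamma]$, and run $M^{w,k}_t$ on $T$. Confirmed bidders in $T$ receive their bundles and pay. All other bidders receive and pay nothing.

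Two confirmed bidders $i,j$ agree on $(w,k)$, since both obtain $\mathsf{Sel}(S-i-j)$. So Step 4 is well defined and its outcome is feasible. Whether $i$ is confirmed, and which auction she then faces, do not depend on her report. So CLWI is universally truthful on all profiles. It needs no knowledge of $W$ or $h$.

### 1.2 Summary of the Contributions

In Section 2 we prove that CLWI earns at least $\mathrm{OPT}-\varepsilon W$ in expectation, in Cases I and II, once $W/h$ is at least a constant times $\kappa H\ln(eN)/\varepsilon^3$. Nothing is assumed about the form of the valuations, the uniformity of the bidders, or the sensitivity of revenue. In Case I with $p=1$ and constant $\varepsilon$, the required market size is optimal up to a logarithmic factor. If all bidders always participate, no market size suffices.

In Section 3 we consider arbitrary classes of $K$ truthful auctions, and we allow the mechanism $c$ copies of each item. Fix $p<1$ and consider large markets with $\mathrm{OPT}\ge pW/10$. The fraction of $\mathrm{OPT}$ that can be guaranteed for every class is $\Theta(c/\log K)$ for $1\le c\le\log_2K$. Thus limited supply causes a loss that does not vanish as the market grows.

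### 1.3 Additional Related Research

The closest work is that of Balcan *et al.* [2021]. When partition discrepancy is small, they compete with high probability against the best auction for the realized participatory group. We compete in expectation against the best auction chosen before the group is drawn, and Section 2.2 explains why the benchmark must be changed. Balcan *et al.* [2022] study expected revenue under random participation for a seller who knows $S$. Here the seller must elicit $S$ truthfully.

Random sampling for limited supply was also studied by Balcan *et al.* [2007] and, for single-parameter bidders, by Devanur *et al.* [2015]. For unrestricted valuations, Micali and Valiant [2008] obtain a logarithmic fraction of the welfare without the top bidder. Rastegari *et al.* [2007] study the non-monotonicity of revenue in combinatorial auctions. Balcan *et al.* [2018] bound the number of training instances needed to learn affine maximizers. To our knowledge, no earlier truthful mechanism approaches the best affine maximizer of a general class from one instance without an assumption on how revenue responds to the bidders.

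Several of our tools are borrowed. The random rounding in Step 2 is the consensus technique of Goldberg and Hartline [2003], and Step 3 is the cross-checking of Ha and Hartline [2012]. McSherry and Talwar [2007] used noisy selection to obtain approximately truthful auctions, and our analysis of exponential noise follows Kalai and Vempala [2005]. Raising the weights by $t$ is a form of the price-discount argument used for revenue continuity; see Hart and Nisan [2025]. The derivative in the participation rate is the formula of Margulis [1974] and Russo [1981]. The auctions in our main lower bound price each bidder using information in the other bids, in the spirit of Crémer and McLean [1988].

## 2 Main Guarantees for Affine Maximizers

Summing (1) over the bidders gives
$$\mathbf E_{T\sim\pi}[\mathsf{Rev}_M(T)]=\mathbf E_{T\sim\pi}\Big[\sum_{i\in T}v_i(\alpha^*)\Big]-D_\mu\Psi_M(0,\cdot).\tag{2}$$
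The last term contains up to $n$ differences, so a small change in $\Psi_M$ might be amplified $n$ times. Random turnout limits the amplification to $\kappa$. Full proofs for this section are in Appendix A.

**Lemma 1.** *In Cases I and II, $|D_\mu F|\le\kappa\max_T|F(T)|$ for every $F$ and every weight vector $\mu$ occurring in $\mathcal M$.*

It follows that the score is achievable, is stable, and nearly dominates the benchmark.

**Lemma 2.** *In Cases I and II, the following hold for all $M,M'\in\mathcal M$.*

*(a) $\mathbf E_{t,T}[\mathsf{Rev}_{M_t}(T)]\ge\mathsf{sc}_M(S)$.*

*(b) $|\mathsf{sc}_M(S)-\mathsf{sc}_M(S-i-j)|\le12Hh/\gamma$ for all bidders $i,j$.*

*(c) If $w\ge2HW$ and $M'$ is $(\eta,w)$-close to $M$, then*
$$\mathsf{sc}_{M'}(S)\ge\mathbf E_T[\mathsf{Rev}_M(T)]-\kappa\gamma W-7\eta w/\gamma .$$

Our main guarantee is the following.

**Theorem 1.** *In Cases I and II, CLWI is universally truthful. On every instance with*
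$$\frac Wh\ \ge\ \frac{12000\,\kappa H\ln(eN)}{\varepsilon^3},$$
*its expected revenue is at least $\mathrm{OPT}-\varepsilon W$.*

*Proof sketch.* By Lemma 2(b), deleting two bidders moves the scores by much less than the noise, so all bidders are confirmed with probability close to one. Parts (a) and (c) then compare the selected auction with the benchmark. □

The bound holds instance by instance. It therefore holds on average under any prior supported on such instances, however correlated. No number of training instances can identify an auction in $\mathcal M$ whose expected revenue under turnout $\pi$ exceeds that of CLWI by more than $\varepsilon\,\mathbf E[W]$.

A somewhat larger market gives a multiplicative guarantee.

**Corollary 1.** *Let $\varepsilon'=\varepsilon/(4\lceil\log_24m\rceil+8)$. In Cases I and II there is a universally truthful mechanism with expected revenue at least $(1-\varepsilon)\mathrm{OPT}$ on every instance that meets the condition of Theorem 1 for accuracy $\varepsilon'$.*

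### 2.1 Guarantees for Specific Auction Classes

A class of $K$ affine maximizers has $N_{\mathcal M}(\eta)\le K$. The next bound handles continuous parameters.

**Proposition 1.** *Let $0<\eta\le1$, and let $x$ map allocations to $\mathbb R^d$.*

*(a) Suppose $x$ takes at most $A$ values. Any class of $\lambda$-auctions whose boosts, before normalization, have the form $\langle\theta,x(\alpha)\rangle$ satisfies $N_{\mathcal M}(\eta)\le(2A^2/\eta)^d$.*

*(b) Suppose $x(\alpha)$ has nonnegative integer entries with sum at most $R$, and is zero when nothing is sold. The class of $\lambda$-auctions with boosts $-\langle\theta,x(\alpha)\rangle$, $\theta\in\mathbb R^d_{\ge0}$, satisfies $N_{\mathcal M}(\eta)\le(R/\eta+1)^d$.*

In both examples below we take $p=1$ and $\delta=\varepsilon$.

**Example 1** (Sparse bundling-boosted auctions). In this class of Balcan *et al.* [2021], the boost depends only on how the allocation partitions the items, and only $B$ prescribed partitions are boosted. Part (a) applies with $d=B$ and $A=B+1$. A market size of $O(B\varepsilon^{-4}\log(2B/\varepsilon))$ suffices, regardless of $n$ and $m$.

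**Example 2** (Envy-free pricing). Suppose the $m$ items come in $g$ kinds, in any quantities, with one nonnegative price per kind. Prices are *envy-free* if some feasible allocation gives every bidder a bundle of maximum utility. Let $\mathrm{EF}$ be the supremum of the revenues of such outcomes.

Fix such an outcome, and let the boost be minus the total price of the items sold. Then $\Psi(0,T)$ is the sum of the maximum utilities of the bidders in $T$. The envy-free allocation restricted to $T$ attains it, and (1) charges each bidder the price of her bundle. Hence $\mathrm{OPT}\ge(1-\varepsilon/2)\mathrm{EF}$ when ties are broken toward revenue. By part (b), CLWI earns at least $\mathrm{EF}-2\varepsilon W$ once the market size reaches $O(g\varepsilon^{-4}\log(2m/\varepsilon))$.

### 2.2 The Market Size Is Necessary

**Theorem 2.** *Let $p=1$, and let $d,k,L$ be positive integers with $dk\ge2$ and $k\delta\le1$. There is a class of $\lambda$-auctions with $d$ parameters and $N_{\mathcal M}(\eta)\le(d/\eta+1)^d$ such that the following holds. Every mechanism that is truthful in expectation earns less than $2W/L$ on some instance with $W/h\ge dk/2^L$ and $\mathrm{OPT}\ge W/2$.*

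*Proof sketch.* Split the bidders into $d$ blocks of size $k$, and put a joint reserve on each block. A reserve just below a block's total value extracts that value whenever the whole block participates. If values are independent and equal-revenue, no truthful mechanism can do the same. □

Take $L=8$ and $k=\lfloor1/\delta\rfloor$. Accuracy $\varepsilon=1/4$ then requires a market size of $\Omega(d/\delta)$, while Theorem 1 asks for $O((d/\delta)\log(2d/\delta))$. If $\delta=0$, then $k$ is arbitrary. So the best revenue on the full market cannot be approximated at any market size, even for a one-parameter class.

The same example explains the order of supremum and expectation in $\mathrm{OPT}$. With $d=1$, a reserve chosen after seeing $T$ extracts $W(T)$ in the limit. Hence $\mathbf E_T[\sup_M\mathsf{Rev}_M(T)]\ge pW/2$ for every turnout law, and no truthful mechanism approximates this quantity. Any guarantee against it needs an error term, such as partition discrepancy, that cancels almost all of it here.

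## 3 Arbitrary Auction Classes

We now let $\mathcal M$ be any finite class of deterministic truthful auctions. To isolate the role of supply, we allow our mechanism *$c$ copies*: it may give each item to as many as $c$ bidders. The quantities $W$ and $\mathrm{OPT}$ still refer to the original supply, so $c=1$ is the original problem. Full proofs for this section are in Appendix B.

### 3.1 A Lower Bound

**Theorem 3.** *Fix a turnout law and an integer $d\ge2$. For every sufficiently large multiple $n$ of $d$, there are a set of items and a class of $K=2^d$ deterministic truthful auctions with the following property. For every $c\ge1$ and every mechanism with $c$ copies that is truthful in expectation, there is an instance with monotone valuations on which*
$$h\le2^d+1,\qquad W\ge n,\qquad \mathrm{OPT}\ge\frac{pW}{10},\qquad \mathbf E[\text{revenue}]\le\frac{32\,cW}{d}.$$

*Proof sketch.* A bidder can be charged her full value only when she is served in a set whose other members are all *regular*. A few bidders are *spoilers*. Judged from the other bids, a spoiler looks regular, so truthfulness gives her the same opportunities. The supply allows only $c$ spoilers to use those opportunities, which limits how often regular bidders can have them. □

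The class has pseudodimension at most $d$, and the market size grows linearly in $n$. For large $n$, these instances therefore meet the size condition that Theorem 1 imposes on $K$ affine maximizers, in either case. The class is built for the proof, and it shows that low complexity and a large market are not enough.

### 3.2 A Matching Mechanism

Balcan *et al.* [2021] observe that splitting the market into many disjoint learning groups leaves few bidders to sell to. The following variant lets the groups share a large *core*, so that each group has the correct turnout. By Theorem 3, the remaining loss is unavoidable.

**Shared-core mechanism.** Parameters: $r=\lceil18\ln K/\varepsilon^2\rceil$ and $s=\lceil2r/(1-p)\rceil$.

1. Draw $q$ as in $\pi$. Independently place each bidder in the core $C$ with probability $q(1-1/s)$, in each of the disjoint *petals* $P_1,\dots,P_{2r}$ with probability $q/s$, and otherwise nowhere.
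2. Let $R_{M,j}$ be the total payment of the bidders in $P_j$ when $M$ is run on $C\cup P_j$. Let $\widehat M$ be the first auction in $\mathcal M$ that maximizes $\sum_{j\le r}R_{M,j}$.
3. Run $\widehat M$ on $C\cup P_{r+1}$, and serve and charge only $P_{r+1}$.

With $c\le s$ copies, perform $c$ runs, coupled so that their served petals are disjoint.

**Theorem 4.** *Let $p<1$, $\varepsilon\in(0,1)$ and $1\le c\le s$, and let $\mathcal M$ consist of $K\ge2$ deterministic truthful auctions. The shared-core mechanism with $c$ copies is universally truthful. If $W/h\ge s\ln(2rK)$, its expected revenue is at least $\frac cs(\mathrm{OPT}-\varepsilon W)$.*

*Proof sketch.* The petals are exchangeable, which is all that symmetrization needs. □

Fix $p<1$ and take $\varepsilon=p/20$. On large markets with $\mathrm{OPT}\ge pW/10$, Theorems 3 and 4 match up to factors depending only on $p$. The best guarantee is a $\Theta(c/\log K)$ fraction of $\mathrm{OPT}$ for $1\le c\le\log_2K$. In particular, for fixed $\varepsilon\le p/20$, earning $\mathrm{OPT}-\varepsilon W$ in large markets takes $\Theta(\log K)$ copies in the worst case. A class of affine maximizers needs only one.

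## 4 Conclusions and Future Research

Against the best expected revenue under random turnout, affine maximizers of bounded metric entropy can be learned within any sufficiently large instance. Arbitrary classes cannot. For them, limited supply costs a factor logarithmic in the size of the class.

Three questions remain. First, we do not know whether the factor $\sqrt n$ in Case II is necessary. Second, CLWI searches a cover whose size is exponential in the number of parameters, and a faster implementation would be valuable. Third, Theorem 3 uses multi-parameter valuations, and we do not know whether a comparable loss occurs for single-parameter bidders.

## A Omitted results and proofs from Section 2

**Proof of Lemma 1.** Write $\mathbf E_q$ for expectation at a fixed participation rate $q$, and $\|F\|=\max_T|F(T)|$. Let $I_i=\mathbf E_q[F(T+i)-F(T-i)]$. Conditioning on whether $i\in T$ gives
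$$\mathbf E_q\big[\mathbf 1[i\in T](F(T)-F(T-i))\big]=qI_i,$$
$$\mathbf E_q\big[F(T)(\mathbf 1[i\in T]-q)\big]=q(1-q)I_i.$$

*Case I.* Let $f(q)=\mathbf E_q[F(T)]$. The expectation is multilinear in the individual participation probabilities, so $f'(q)=\sum_iI_i$. Put $p_0=(1-\delta)p$. Integration by parts gives
$$D_\mu F=\frac1{\delta p}\int_{p_0}^pqf'(q)\,dq=\frac{pf(p)-p_0f(p_0)-\int_{p_0}^pf(q)\,dq}{\delta p}.$$
The numerator has absolute value at most $(p+p_0+\delta p)\|F\|=2p\|F\|$.

*Case II.* Conditional on $q\le p<1$, the quantity defining $D_\mu F$ equals
$$\frac1{1-q}\,\mathbf E_q\Big[F(T)\sum_i\frac{\mathbf 1[i\in T]-q}{\mu_i}\Big].$$
The inner sum has mean zero and variance at most $nq(1-q)$. By Cauchy–Schwarz, the expression has absolute value at most $\|F\|\sqrt{nq/(1-q)}\le\kappa\|F\|$. Now average over $q$. □

**Proof of Lemma 2.** We use $\gamma\le1$ and $\kappa\le1/\gamma$ throughout.

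(a) The function $\Psi_M(\cdot,T)$ is a maximum of finitely many affine functions. At all but finitely many $t$, its derivative is the welfare of the allocation that $M_t$ chooses on $T$. The average of that welfare over $t$ is therefore $(\Psi_M(\gamma,T)-\Psi_M(0,T))/\gamma$. By (1), the revenue of $M_t$ is that welfare minus
$$\sum_{i\in T}\frac{\Psi_M(t,T)-\Psi_M(t,T-i)}{\mu_i+t}.$$
The numerators are nonnegative, so replacing $\mu_i+t$ by $\mu_i$ can only increase this sum. Taking expectations proves (a).

(b) Zeroing two valuations changes each $\Psi_M(t,T)$ by at most $2(H+\gamma)h\le4Hh$. The first term of the score changes by at most $8Hh/\gamma$. By linearity and Lemma 1, the second changes by at most $4Hh\kappa\le4Hh/\gamma$.

(c) Write $M=(\mu,\lambda)$ and $M'=(\mu',\lambda')$. We have $\Psi_M\ge0$ because some allocation has boost $0$. An allocation with boost $-w$ has objective at most $(H+1)W-w\le0$. So truncating the boosts at $-w$ does not change $\Psi_M(t,T)$ for $t\le\gamma$, and likewise for $M'$. Closeness then gives
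$$|\Psi_{M'}(t,T)-\Psi_M(t,T)|\le\eta W+\eta w\le2\eta w.$$

Let $V(T)$ be the welfare of the allocation that $M$ chooses on $T$. Evaluating the objective at that allocation gives $\Psi_M(\gamma,T)\ge\Psi_M(0,T)+\gamma V(T)$. Hence the first term of $\mathsf{sc}_{M'}(S)$ is at least $\mathbf E[V(T)]-4\eta w/\gamma$.

Next, $|\Psi_{M'}(t,T)-\Psi_M(0,T)|\le2\eta w+\gamma W$. By Lemma 1,
$$D_{\mu'}\Psi_{M'}(t,\cdot)\le D_{\mu'}\Psi_M(0,\cdot)+2\eta w/\gamma+\kappa\gamma W.$$
Finally, $1/\mu_i'\le(1+\eta)/\mu_i$, and the differences $\Psi_M(0,T)-\Psi_M(0,T-i)$ are nonnegative. Also $D_\mu\Psi_M(0,\cdot)\le W$ by (2), since revenue is nonnegative. Thus
$$D_{\mu'}\Psi_M(0,\cdot)\le D_\mu\Psi_M(0,\cdot)+\eta W.$$
Combining these bounds with (2) and $\eta W\le\eta w/\gamma$ proves (c). □

**Proof of Theorem 1.** Feasibility and truthfulness were shown in Section 1.1. Let $(w,k)=\mathsf{Sel}(S)$, and let $X$ be the revenue of $M_t^{w,k}$ on $T$. Since $2HW\le w<4HW$,
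$$\frac{\varepsilon W}{10\ln(eN)}\le\beta\le\frac{\varepsilon W}{5\ln(eN)}.$$

*The expectation of $X$.* We have $\kappa\gamma W=\varepsilon W/5$ and $7\eta w/\gamma\le\varepsilon W/5$. By Lemma 2(c), the largest score in the cover is at least $\mathrm{OPT}-2\varepsilon W/5$. The selected score falls short of the largest by at most $\beta\max_jZ_j$, and $\mathbf E[\max_jZ_j]=\sum_{j\le N}1/j\le\ln(eN)$. Since $t$ and $T$ are independent of the selection, Lemma 2(a) gives
$$\mathbf E[X]\ge\mathrm{OPT}-3\varepsilon W/5.$$

*Agreement on the scale.* Every $W(S-i-j)$ lies in $[W-2h,W]$. All these profiles produce the scale $w$ unless $u+\mathbb Z$ meets the interval $[\log_2(2H(W-2h)),\log_2(2HW)]$. This interval has length at most $4h/W<1/J$, so it contains at most one multiple of $1/J$. The scales therefore agree except with probability at most $1/J\le\varepsilon/10$.

*Agreement on the index.* Fix $u$. Let $Y_j=\mathsf{sc}_{M^{w,j}}(S)+\beta Z_j$ and $\Delta=12Hh/\gamma=60\kappa Hh/\varepsilon$. For every real $a$,
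$$\Pr[Y_j>a+2\Delta]\ge e^{-2\Delta/\beta}\Pr[Y_j>a].$$
Condition on the other variables, take $a=\max_{j'\ne j}Y_{j'}$, and sum over $j$. Ties have probability zero, so the leader is ahead by more than $2\Delta$ with probability at least $e^{-2\Delta/\beta}$. The failure probability is at most
$$\frac{2\Delta}\beta\le\frac{1200\,\kappa Hh\ln(eN)}{\varepsilon^2W}\le\frac\varepsilon{10}.$$

If the scales agree and the lead exceeds $2\Delta$, then Lemma 2(b) gives $\mathsf{Sel}(S-i-j)=(w,k)$ for all $i\ne j$. Every bidder is then confirmed, and CLWI earns $X$. The complementary event has probability at most $\varepsilon/5$, and on it CLWI loses at most $X\le W$. The expected revenue is thus at least $\mathrm{OPT}-4\varepsilon W/5$. □

**Proof of Corollary 1.** We use VCG with a random entry fee, following the idea of Micali and Valiant [2008]. Let $Q=\lceil\log_24m\rceil+2$. Bidder $i$'s fee is uniform over the $Q$ options $0$ and $W(S-i)/2^j$, $0\le j\le Q-2$. If her VCG utility $u_i$ is at least the fee, she receives her VCG bundle and pays her VCG price plus the fee. Otherwise she receives and pays nothing. The fee does not depend on her report, so this auction is universally truthful.

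Our instances have $h\le W/2$, so $u_i\le W(S-i)$. The smallest positive fee is at most $W/(4m)$. Hence some fee lies in $[u_i/2-W/(8m),\,u_i]$. With probability at least $1/Q$, a VCG winner therefore pays at least half her value minus $W/(8m)$. There are at most $m$ winners, so the expected revenue is at least $W/(4Q)$.

Run this auction with probability $\varepsilon$, and otherwise run CLWI with accuracy $\varepsilon'=\varepsilon/(4Q)$. The expected revenue is at least
$$(1-\varepsilon)(\mathrm{OPT}-\varepsilon'W)+\varepsilon'W\ge(1-\varepsilon)\mathrm{OPT}.\qquad\square$$

**Proof of Proposition 1.** (a) The normalized boost at a feature value $x$ is $-\max_{x'}\langle\theta,x'-x\rangle$. Consider the inequalities $\langle\theta,x'-x\rangle\ge j\eta w$ for all pairs of feature values and all integers $1\le j\le1/\eta$. Two parameter vectors that satisfy the same subset of them give $(\eta,w)$-close auctions. There are at most $A^2/\eta$ inequalities, and $Q$ halfspaces in $\mathbb R^d$ produce at most $(Q+1)^d$ membership patterns. Keep one auction for each pattern that occurs in the class.

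(b) The boosts are already normalized. Replacing each $\theta_j$ by $\min\{\theta_j,w\}$ leaves the truncated boosts unchanged. Rounding each coordinate down to a multiple of $\eta w/R$ then changes them by at most $\eta w$. □

Both lower bounds use the *equal-revenue law* on the levels $\{0,\dots,L-1\}$. It gives probability $2^{-\ell-1}$ to each level $\ell\le L-2$ and probability $2^{-(L-1)}$ to level $L-1$. Under it, $\mathbf E[2^\ell]=(L+1)/2$.

**Lemma 3.** *For $0\le\ell<L$, let $x_\ell\in[0,1]$, $z_\ell\ge0$, $P_\ell\in\mathbb R$ and $u_\ell=2^\ell x_\ell-P_\ell$. Let $\zeta\ge0$. Suppose that $u_0\ge-\zeta$ and*
$$u_{\ell+1}\ge2^{\ell+1}(x_\ell-z_\ell)-P_\ell-\zeta\qquad(0\le\ell\le L-2).$$
*Then $\mathbf E[P_\ell]\le1+\sum_\ell z_\ell+2\zeta$ under the equal-revenue law.*

*Proof.* Substitute $2^{\ell+1}x_\ell=2(u_\ell+P_\ell)$ and divide by $2^{\ell+1}$ to get
$$\frac{P_\ell}{2^{\ell+1}}\le\frac{u_{\ell+1}}{2^{\ell+1}}-\frac{u_\ell}{2^\ell}+z_\ell+\frac\zeta{2^{\ell+1}}.$$
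Sum over $\ell\le L-2$ and add $P_{L-1}/2^{L-1}$ to both sides. The left side becomes $\mathbf E[P_\ell]$. The right side is at most $x_{L-1}-u_0+\sum_\ell z_\ell+\zeta$. □

**Proof of Theorem 2.** Take $n=m=dk$. Bidder $i$ has value $a_i\ge1$ for every bundle containing item $i$, and $0$ for other bundles. Split the indices into $d$ blocks of size $k$. For $\theta\in\mathbb R^d_{\ge0}$, let
$$\lambda_\theta(\alpha)=-\sum_{g=1}^d\theta_g\mathbf 1[\alpha\text{ sells an item of block }g].$$
Proposition 1(b) with $R=d$ gives the covering bound.

Set $\theta_g$ to the total value of block $g$ minus $\zeta$, where $0<\zeta<1$. The block contributes $\zeta$ to $\Psi(0,T)$ if it lies inside $T$, and $0$ otherwise. In the first case each of its bidders receives her item and pays $a_i-\zeta$. This case has probability $\mathbf E[q^k]\ge1-k\delta/2\ge1/2$. Letting $\zeta\to0$ gives $\mathrm{OPT}\ge W/2$.

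Now let $a_i=2^{\ell_i}$, with independent equal-revenue levels. Fix a mechanism and all values other than $a_i$. At level $\ell$, let $x_\ell$ be the probability that $i$ receives item $i$, and let $P_\ell$ be her expected payment. Truthfulness gives the hypotheses of Lemma 3 with $z_\ell=\zeta=0$. So the expected revenue is at most $n$, while $\mathbf E[W]=n(L+1)/2$. Some instance therefore has revenue at most $2W/(L+1)$. Every instance has $W\ge dk$ and $h\le2^{L-1}$. □

## B Omitted proofs from Section 3

**Proof of Theorem 3.** Split the bidders into $d$ groups of equal size. Call a set $U\subseteq[n]$ with $|U|\ge2$ a *lineup*.

*Items.* There is an item $f(i,y)$ for each bidder $i$ and each label $y\in\mathbb Z_d$. There is an item for each injective map $g:[n]\to2^{[n]}$. There is one further item $*$. For a lineup $U\ni i$, let
$$b(i,U,y)=\{f(i,y)\}\cup\{g:g(i)=U\}.$$
These bundles have three properties.

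1. Bundles of different bidders with the same lineup are disjoint, by injectivity.
2. Bundles of different bidders with pairwise distinct lineups have an item in common, because a partial injection extends to an injection.
3. No bundle of a bidder contains another of her bundles.

*Tables.* A *table* for bidder $j$ is an array $\sigma_j$ with an entry $\sigma_j(i,U)\in\mathbb Z_d$ for each lineup $U\ni j$ and each $i\in U-j$. Let $\zeta=1/n$, and fix an injective map $\mathrm{code}$ from tables to $(0,\zeta]$. A report of bidder $j$ *displays* the table $\sigma_j$ if its value for $\{*\}$ is $\mathrm{code}(\sigma_j)$.

*The class.* There is an auction $M_G$ for each of the $2^d$ unions $G$ of groups. Let $U$ be the set of bidders in $G$ whose report is not identically zero. Suppose that $U$ is a lineup, that $i\in U$, and that every $j\in U-i$ displays a table. Then, for each $\ell\in\{0,\dots,d-1\}$, bidder $i$ is offered
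$$b\Big(i,\ U,\ \ell+\sum_{j\in U-i}\sigma_j(i,U)\Big)\quad\text{at price }2^\ell .$$
She receives her best option, which may be to buy nothing, with ties broken toward the higher price. In all other situations she receives and pays nothing.

The outcome is feasible by property 1. Bidder $i$ faces the same menu for every nonzero report. The zero report yields nothing, which is on that menu and is optimal for the zero valuation. So $M_G$ is truthful.

*A distribution over instances.* Independently, each bidder is a *spoiler* with probability $\rho=d/(2n)$ and is otherwise *regular*.

- A regular bidder draws a level $\ell_i$ from the equal-revenue law with $L=d$, and has $a_i=2^{\ell_i}$.
- A spoiler draws $\ell_i$ uniformly from $\{0,\dots,d-1\}$, and has $a_i=2^{\ell_i+1}$.

Independently of this, every bidder draws a table with independent uniform entries. For each lineup $U\ni i$, put
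$$y_i(U)=\ell_i+\sum_{j\in U-i}\sigma_j(i,U)\pmod d,$$
and call $b(i,U,y_i(U))$ a *wanted* bundle of $i$. Her valuation is
$$v_i(b)=a_i\,\mathbf 1[b\text{ contains a wanted bundle of }i]+\mathrm{code}(\sigma_i)\,\mathbf 1[i\text{ is regular and }*\in b].$$
Thus spoilers display no table. The valuations are monotone and $h\le2^d+1$. The lineup $[n]$ serves everyone, so $\sum_ia_i\le W\le\sum_ia_i+\zeta$.

*What the other bids reveal.* Call a lineup $U\ni i$ *clear for $i$* if $U-i$ contains no spoiler. The *context* of bidder $i$ consists of:

- the status (regular or spoiler) and level of every other bidder;
- all table entries except the entries $\sigma_j(i,U)$ with $j\neq i$ a spoiler;
- the labels $y_i(U)$ of the lineups that are not clear for $i$.

The first two parts are independent of $i$'s status and level. Given those parts and $i$'s status and level, the labels in the third part are independent and uniform, since each contains its own omitted entry as a summand. Hence the whole context is independent of $i$'s status and level.

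The context determines every $v_j$ with $j\ne i$. Together with $i$'s status and level, it also determines $v_i$. For a fixed context there are thus $2d$ types of bidder $i$. The two types at a given level want the same bundles. All $2d$ types want the same bundles in the lineups that are not clear.

*Incentives.* Fix the mechanism, a bidder $i$ and her context. For the regular type of level $\ell$, let $x_\ell$ be the probability that her allocation contains a wanted bundle, and let $P_\ell$ be her expected payment. Define $x'_\ell$ and $P'_\ell$ likewise for the spoiler of level $\ell$. Let $z_\ell$ be the probability that this spoiler's allocation contains a wanted bundle of a clear lineup. Put $u_\ell=2^\ell x_\ell-P_\ell$, so that the utility of the regular type is at most $u_\ell+\zeta$.

The spoiler of level $\ell$ can report as the regular type of level $\ell$. Therefore
$$2^{\ell+1}x'_\ell-P'_\ell\ge2^{\ell+1}x_\ell-P_\ell.$$
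The regular type of level $\ell+1$ can report as the spoiler of level $\ell$. With probability at least $x'_\ell-z_\ell$, she then receives a wanted bundle of a lineup that is not clear. Therefore
$$u_{\ell+1}+\zeta\ge2^{\ell+1}(x'_\ell-z_\ell)-P'_\ell\ge2^{\ell+1}(x_\ell-z_\ell)-P_\ell.$$
Individual rationality gives $u_0\ge-\zeta$. Let $\Gamma_i$ be the expectation of $\sum_\ell z_\ell$ over the context. By Lemma 3, bidder $i$'s expected payment given that she is regular is at most $1+\Gamma_i+2\zeta$. Given that she is a spoiler, it is at most $2^d$.

*Supply.* Let $E_i$ be the event that $i$ is a spoiler and her allocation contains a wanted bundle of a lineup $U_i$ that is clear for her. By the independence of the context,
$$\Pr[E_i]=\frac\rho d\,\Gamma_i=\frac{\Gamma_i}{2n}.$$
When $E_i$ occurs, $i$ is the only spoiler in $U_i$. So the lineups of the bidders for whom this event occurs are pairwise distinct. By property 2 these bidders all receive a common item, so there are at most $c$ of them. Hence $\sum_i\Gamma_i\le2cn$. For large $n$, the expected revenue over the random instance is at most
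$$n+2cn+2+d\,2^{d-1}\le4cn.$$

*Choosing the instance.* Each group contains a spoiler with probability at most $\rho n/d=1/2$. By Markov's inequality, with probability at least $1/3$, at least $d/4$ groups have no spoiler. The $a_i$ are independent and at most $2^d$. So, as $n\to\infty$, with probability $1-o(1)$ the $a_i$ in every group sum to $(1+o(1))\frac nd\cdot\frac{d+1}2$.

For large $n$, both events hold together with probability at least $1/4$. Expected revenue is nonnegative on every instance, so some instance in their intersection has expected revenue at most $16cn$. That instance has $W\ge nd/2\ge n$, and its revenue is thus at most $32cW/d$.

Let $G$ be the union of its groups with no spoiler. Then $\sum_{i\in G}a_i\ge(1/4-o(1))W$. Suppose $|T\cap G|\ge2$. On $T$, the auction $M_G$ offers each $i\in T\cap G$ a wanted bundle at price $a_i$. By property 3 her other offers are worth nothing, so she buys it. Hence, for every $T$,
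$$\mathsf{Rev}_{M_G}(T)\ge\sum_{i\in T\cap G}a_i-2^d.$$
Each bidder participates with probability at least $p/2$. So $\mathrm{OPT}\ge(p/8-o(1))W\ge pW/10$ for large $n$. □

**Remark.** For $c=1$, $O(n^3)$ items suffice. Replace the maps $g$ by items $(i,j,k,e)$ with $i<j$, $k\in[n]$ and $e\in\{0,1\}$. For lineup $U$, bidder $i$'s bundles contain $(i,j,k,\mathbf 1[k\in U])$ and bidder $j$'s bundles contain $(i,j,k,\mathbf 1[k\notin U])$. Properties 1 and 3 still hold. Property 2 holds for pairs of bidders, which is all the proof uses when $c=1$.

**Proof of Theorem 4.** The probabilities in Step 1 sum to at most $q+2r/s\le1$. First let $c=1$. The choice of $\widehat M$ does not depend on the reports in $P_{r+1}$, and nobody else is served. So the mechanism is feasible and universally truthful.

Each set $C\cup P_j$ has law $\pi$. Given this set, each of its members lies in $P_j$ independently with probability $1/s$. Therefore
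$$\mathbf E[R_{M,j}]=\tfrac1s\,\mathbf E_{T\sim\pi}[\mathsf{Rev}_M(T)].$$
Permuting the last $r$ petals preserves the law of the partition and does not change $\widehat M$. The expected revenue is thus
$$\mathbf E\Big[\frac1r\sum_{j\le r}R_{\widehat M,r+j}\Big]\ge\mathbf E\Big[\max_M\frac1r\sum_{j\le r}R_{M,j}\Big]-\mathbf E\Big[\max_M\frac1r\sum_{j\le r}(R_{M,j}-R_{M,r+j})\Big].$$
The first term on the right is at least $\mathrm{OPT}/s$.

Swapping $P_j$ and $P_{r+j}$ also preserves the law. So we may multiply the summands of the second term by independent uniform signs $\xi_j$. Massart's lemma [Massart, 2000] states that $K$ vectors $a\in\mathbb R^r$ of Euclidean norm at most $A$ satisfy $\mathbf E[\max_a\langle\xi,a\rangle]\le A\sqrt{2\ln K}$. With $R^*=\max_{M,j}R_{M,j}$, the second term is therefore at most
$$\mathbf E[R^*]\sqrt{2\ln K/r}\le\frac\varepsilon3\,\mathbf E[R^*].$$

Given $C\cup P_j$, the variable $R_{M,j}$ is a sum of independent terms in $[0,h]$ with total mean at most $W/s$. Since $e^x\le1+(e-1)x$ on $[0,1]$, we get $\mathbf E[e^{R_{M,j}/h}]\le e^{2W/(sh)}$. By Jensen's inequality and the assumption on $W/h$,
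$$\mathbf E[R^*]\le h\ln\sum_{M,j}\mathbf E[e^{R_{M,j}/h}]\le h\ln(2rK)+\frac{2W}s\le\frac{3W}s.$$
One run thus earns at least $(\mathrm{OPT}-\varepsilon W)/s$ in expectation.

For general $c\le s$, draw $q$ once. Independently assign each bidder to the served petal of at most one run, with probability $q/s$ for each run. This is possible because $cq/s\le1$. Complete the partition of each run from its conditional law given its served petal.

Every run then has the law analyzed above and uses one copy of each item. Each bidder is served in at most one run, and her report does not affect the auction selected in that run. So the mechanism is feasible and universally truthful, and the revenues of the $c$ runs add. □
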